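# Escaping Saddle Points Faster by Compressing the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of compressed SGD bound the number of extra iterations that compression costs. We ask whether compression can instead save iterations in the search for an $\varepsilon$-second-order stationary point ($\varepsilon$-SOSP), and show that it can. With error feedback and periodic resets, SGD that sends a random $\mu$-fraction of the coordinates finds an $\varepsilon$-SOSP in $\tilde O\big(\varepsilon^{-2}(\mu L+(\Lambda+\sqrt{\rho\varepsilon})/\mu)\big)$ iterations. Here $L$ and $\rho$ are the Lipschitz constants of the gradient and the Hessian, and $\Lambda\le L$ measures curvature along single coordinates. For $\Lambda\ge\sqrt{\rho\varepsilon}$, the bound is tight up to logarithms among stable step sizes, for every $\mu$. For $\Lambda\le\sqrt{\rho\varepsilon}$, sending an $\varepsilon^{1/4}$-fraction of the coordinates gives the accelerated rate $\tilde O(\varepsilon^{-7/4})$ with $\tilde O(d\varepsilon^{-3/2})$ communication in dimension $d$. Without compression, the same algorithm needs $\Omega(\varepsilon^{-2})$ iterations.

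## 1 Introduction

In distributed SGD the workers exchange a $d$-dimensional gradient in every iteration, and compression is a standard way to reduce this cost. The RandomK compressor sends $k$ random coordinates. With error feedback, the remaining coordinates are stored and added to the next gradient (Stich et al., 2018). Avdiukhin and Yaroslavtsev (2021) showed that this method escapes saddle points when Gaussian perturbations are added.

Their analysis treats the stored error as a disturbance. The step size is made small enough for the disturbance to be harmless, so the best possible outcome is to match the iteration count of uncompressed SGD. This leaves a question unasked:

*Which $k$ minimizes the number of iterations needed to reach an $\varepsilon$-SOSP? Would one compress even if communication were free?*

We show that the best $k$ can be much smaller than $d$. The stored error acts as momentum, and the fraction $\mu=k/d$ acts as friction. This permits step sizes far above $2/L$, at which gradient descent diverges. The random choice of coordinates adds noise, but the effect of this noise depends only on the curvature along single coordinates.

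### 1.1 Related Work

**Escaping from saddle points.** Perturbed gradient descent finds an $\varepsilon$-SOSP in $\tilde O(\varepsilon^{-2})$ iterations (Jin et al., 2017). Explicit momentum improves this to $\tilde O(\varepsilon^{-7/4})$ (Jin et al., 2018), and Zhang et al. (2026) show that this exponent is optimal for randomized first-order methods. We borrow the use of an energy function from Jin et al. (2018) and the reflection coupling from Jin et al. (2021). Epochs that end on leaving a ball, with an averaged output, come from Fang et al. (2019) and from the restarted momentum methods of Li and Lin (2023).

**Compressed SGD.** For first-order stationarity, error feedback needs $O(\varepsilon^{-4}+\mu^{-1}\varepsilon^{-2})$ iterations (Stich and Karimireddy, 2020). For second-order stationarity with a linear compressor, Avdiukhin and Yaroslavtsev (2021) obtain $\tilde O(\varepsilon^{-4}+\mu^{-1}\varepsilon^{-3}+\mu^{-2}\varepsilon^{-5/2})$ when stochastic gradients are Lipschitz. Chen et al. (2023) treat heterogeneous workers and general compressors, with a bound containing $\mu^{-3}\varepsilon^{-5/2}$. Berg Thomsen et al. (2026) give tight strongly convex rates against worst-case compressors. All these bounds get worse as $\mu$ decreases. Gao et al. (2025) accelerate error feedback on convex problems by adding explicit momentum.

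**Curvature and implicit momentum.** A small Hessian trace or diagonal makes unbiased linear compression cheap (Safaryan et al., 2021; Yue et al., 2023a; Flynn et al., 2024). It also lowers the cost of finding an $\varepsilon$-SOSP from function values (Yue et al., 2023b). Our $\Lambda$ is a variant of the quantities in these works. In the compression results, such structure lets the compressed method approach the iteration count of its uncompressed version.

Mitliagkas et al. (2016) observed that geometrically distributed delays produce momentum in expectation, and equation (3) below is the same observation for error feedback. A statement about means does not control the fluctuations, which are large in our regime. We know of no earlier second-order guarantee in which compression lowers the iteration count.

### 1.2 Our Contributions

We study the algorithm of Avdiukhin and Yaroslavtsev (2021) with a modified reset and an averaged output. Its compressed step is unchanged and has no momentum parameter. Write $\gamma_0=\sqrt{\rho\varepsilon}$, and let $\Delta$ bound the initial optimality gap.

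**Theorem 1.1 (Informal, Theorem 3.2 and Corollary 3.3).** *With a suitable minibatch size, SGD with RandomK and error feedback finds an $\varepsilon$-SOSP in*
$$\tilde O\left(\frac{\Delta}{\varepsilon^2}\Big(\mu L+\frac{\Lambda+\gamma_0}{\mu}\Big)\right)$$
*iterations. For the best $\mu$ this is $\tilde O\big(\Delta\sqrt{L(\Lambda+\gamma_0)}/\varepsilon^2\big)$.*

**Theorem 1.2 (Informal, Theorem 3.4).** *For $\Lambda\ge\gamma_0$ there is one objective on which this bound is tight up to logarithms for every $k$, among stable constant step sizes. Removing either compression or error feedback raises the iteration count to $\Omega(\Delta L/\varepsilon^2)$.*

Compression therefore saves a factor of about $\sqrt{L/(\Lambda+\gamma_0)}$ in iterations. Since $\Lambda=L$ is always valid, Theorem 1.1 also improves the earlier RandomK bound without any structural assumption.

## 2 Preliminaries

**Function Properties.** We minimize a twice differentiable $f:\mathbb R^d\to\mathbb R$, $d\ge2$, starting from $x_{\rm init}$.

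**Assumption A.** The gradient of $f$ is $L$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(x_{\rm init})-\inf f\le\Delta$.

**Assumption B.** The oracle returns $\nabla F(x,\theta)=\nabla f(x)+\zeta(x,\theta)$, with $\mathbb E_\theta\zeta(x,\theta)=0$ and $\mathbb E_\theta\|\zeta(x,\theta)\|^2\le\sigma^2$.

**Assumption C (Optional).** For all $x,y$, $\mathbb E_\theta\|\zeta(x,\theta)-\zeta(y,\theta)\|^2\le\ell^2\|x-y\|^2$.

Assumption C holds if every $\nabla F(\cdot,\theta)$ is $\ell$-Lipschitz. We set $\alpha=1$ when it is assumed. Otherwise we set $\alpha=d$ and read $\ell$ as $0$ in all formulas. Throughout, $\varepsilon$ is small enough that $\gamma_0\le L$ and $\Delta\ge24\sqrt{\varepsilon^3/\rho}$.

**Gradient Compression.** For a symmetric matrix $H$, write $|H|=(H^2)^{1/2}$.

**Definition 2.1.** A *projection compressor* is a map $x\mapsto Px$, where $P$ is a random orthogonal projection with $\mathbb EP=\mu I$ and $\mu>0$. Put $Q=P-\mu I$. The function $f$ has *compressed curvature* at most $\Lambda$ if
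$$\mathbb E\big[Q\,|\nabla^2f(x)|\,Q\big]\preceq\mu\Lambda I\quad\text{for all }x.$$

Such a compressor is linear and satisfies $\mathbb E\|x-Px\|^2=(1-\mu)\|x\|^2$. Two examples with $\mu=k/d$ are RandomK and RandomSubspace, the projection on a uniformly random $k$-dimensional subspace. With shared randomness, each sends $k$ numbers.

**Proposition 2.2.** *One may always take $\Lambda=L$. For RandomK one may take $\Lambda=\sup_x\max_i|\nabla^2f(x)|_{ii}$. For RandomSubspace one may take $\Lambda=\frac2d\sup_x\operatorname{tr}|\nabla^2f(x)|$.*

*Proof.* The first claim follows from $\mathbb EQ^2=\mu(1-\mu)I$. For RandomK and $M\succeq0$,
$$\mathbb E[QMQ]=\tfrac{\mu(1-\mu)}{d-1}\,(d\operatorname{Diag}M-M)\preceq\mu\operatorname{Diag}M.$$
For RandomSubspace with $k<d$ and a unit vector $u$, symmetry gives $\mathbb E[Quu^\top Q]=c_1uu^\top+c_2(I-uu^\top)$. Here $c_1=2\mu(1-\mu)/(d+2)$ is the variance of $u^\top Pu\sim\mathrm{Beta}(\frac k2,\frac{d-k}2)$. Taking traces gives $c_2\le\mu(1-\mu)/(d-1)$. Both are at most $2\mu/d$, and we sum over the eigenvectors of $|\nabla^2f(x)|$. ∎

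For example, let $f$ be an average of terms $\phi_j(\langle a_j,x\rangle)$ with $\|a_j\|\le1$ and $|\phi_j''|\le1$. Then $L$ can equal $1$, while RandomSubspace has $\Lambda\le2/d$.

**Stationary Points.** A point $x$ is an $\varepsilon$-FOSP if $\|\nabla f(x)\|\le\varepsilon$. It is an $\varepsilon$-SOSP if also $\lambda_{\min}(\nabla^2f(x))\ge-\gamma_0$.

## 3 Algorithm and Analysis

**Algorithm.** For a step size $\eta$, put
$$h=\eta\mu,\qquad\beta=1-\mu,\qquad a=\frac{h}{2-\mu}.$$

> **Algorithm 1: Compressed SGD with damped resets**
>
> Run $N$ epochs, the first starting at $x_{\rm init}$. An epoch starting at $x_0$ sets $e_0=0$ and repeats the following for $t=0,1,\dots$
>
> 1. Sample $\theta_t$ and $\xi_t\sim\mathcal N(0,\frac{r^2}dI)$. Set $p_t=e_t+\nabla F(x_t,\theta_t)+\xi_t$.
> 2. If $t=\mathcal I$, or $\|x_t-x_0\|>\mathcal R$, or $\eta\|p_t\|>\mathcal R$, end the epoch with $\tau=t$. Record the average $\bar x$ of $x_0,\dots,x_\tau$, and start the next epoch at $x^+=x_\tau-ap_\tau$.
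> 3. Otherwise sample $P_t$, and set $x_{t+1}=x_t-\eta P_tp_t$ and $e_{t+1}=p_t-P_tp_t$.
>
> Return the average recorded in a uniformly random epoch.

Steps 1 and 3 are ordinary perturbed error feedback. The reset of Avdiukhin and Yaroslavtsev (2021) applies the stored error with step size $\eta$, whereas ours uses $a\approx\eta\mu/2$. For $\mu=1$ we have $a=\eta$, and the iterates are exactly those of perturbed SGD.

**Distributed Setting Considerations.** Each worker keeps its own error vector, and $P_t$ and $\xi_t$ are shared. By linearity, the average of the local vectors follows Algorithm 1 however different the local objectives are. A compressed step costs $k$ numbers per worker in each direction, and a reset costs $d$.

The test on $\|p_t\|$ may be approximate. Our proofs allow any function of $p_t$ and fresh randomness that fires when $\eta\|p_t\|>\mathcal R$ and does not fire when $\eta\|p_t\|\le\mathcal R/2$. A Gaussian sketch with $O(\log T)$ rows implements such a test in all $T$ iterations with probability $0.99$.

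### 3.1 Convergence to an $\varepsilon$-FOSP

Let $c$ be a sufficiently small absolute constant. For $\iota\ge1$, set
$$\eta=c\min\Big\{\frac1{\mu L},\ \frac{\mu}{\iota(\Lambda+\gamma_0)},\ \frac{\gamma_0}{\iota\ell^2}\Big\},\quad
\mathcal I=\Big\lceil\frac{32\iota}{\eta\gamma_0}\Big\rceil,\quad
\mathcal R=\frac{c\gamma_0}{\rho\iota},\quad
\mathcal F=\frac{\mathcal R^2}{\eta\mathcal I},\quad
N=\Big\lceil\frac{\Delta}{c\mathcal F}\Big\rceil.\tag{1}$$
The number of iterations, including resets, is at most
$$T=N(\mathcal I+1)=O\big(\iota^4\Delta/(\eta\varepsilon^2)\big).$$
Since $\mu\mathcal I\ge1$, the resets cost $dN\le kT$ numbers. The total communication per worker is therefore $\tilde O(kT)$.

**Theorem 3.1 (Convergence to $\varepsilon$-FOSP).** *Let Assumptions A and B hold, let $f$ have compressed curvature at most $\Lambda$, and let $\mu\sigma^2\le c^3\varepsilon^2$. Use (1) with $\iota=1$ and without the term containing $\ell$, and let $r=0$. With probability at least $0.9$, Algorithm 1 returns an $\varepsilon$-FOSP, and*
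$$T=O\left(\frac\Delta{\varepsilon^2}\Big(\mu L+\frac{\Lambda+\gamma_0}\mu\Big)\right).$$

### 3.2 Convergence to an $\varepsilon$-SOSP

Now choose $r$ and $\iota\ge3$ so that
$$r^2=\frac{c^3\varepsilon^2}{2\mu\iota^4},\qquad e^{\iota/2}\ge\frac{21\,\mathcal R\sqrt d}{\eta\mu r}.\tag{2}$$
The right side of the inequality is at most $\iota^2$ times a polynomial in the problem parameters and their inverses. Hence a logarithmic $\iota$ suffices. The notation $\tilde O$ hides powers of such logarithms.

**Theorem 3.2 (Convergence to $\varepsilon$-SOSP).** *Let Assumptions A and B hold, let $f$ have compressed curvature at most $\Lambda$, and use (1) and (2). Suppose that $\alpha\sigma^2\le cr^2$. With probability at least $0.9$, Algorithm 1 returns an $\varepsilon$-SOSP, and*
$$T=O\left(\frac{\iota^5\Delta}{\varepsilon^2}\Big(\mu L+\frac{\Lambda+\gamma_0}\mu+\frac{\ell^2}{\gamma_0}\Big)\right).$$

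A minibatch of size $m$ divides $\sigma^2$ and $\ell^2$ by $m$. Taking
$$m=\tilde\Theta\Big(1+\frac{\alpha\mu\sigma^2}{\varepsilon^2}+\frac{\ell^2}{\gamma_0\mu L}\Big)$$
meets the noise condition and makes the last term in the bound at most $\mu L$. Balancing the other two terms gives the following.

**Corollary 3.3.** *Use RandomK or RandomSubspace, with a bound $\Lambda\in[L/d,L]$ that is valid for all $k$. Let $k=\lceil d\sqrt{(\Lambda+\gamma_0)/(2L)}\rceil$, and use the minibatch size above. Algorithm 1 finds an $\varepsilon$-SOSP with*
$$\tilde O\Big(\frac{\Delta\sqrt{L(\Lambda+\gamma_0)}}{\varepsilon^2}\Big)\ \text{iterations and}\quad\tilde O\Big(\frac{d\Delta(\Lambda+\gamma_0)}{\varepsilon^2}\Big)\ \text{communication per worker.}$$
*If $\Lambda\le\gamma_0$ and $L,\rho,\Delta,\sigma,\ell$ are constants, it simultaneously uses $\tilde O(\varepsilon^{-7/4})$ iterations, $\tilde O(d\varepsilon^{-3/2})$ communication and $\tilde O(\alpha\varepsilon^{-7/2})$ stochastic gradients.*

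**Table 1.** Bounds for finding an $\varepsilon$-SOSP with exact gradients. Logarithms and a common factor $\Delta/\varepsilon^2$ are omitted.

| Method | Iterations | Communication per worker |
|---|---|---|
| Perturbed gradient descent (Jin et al., 2017) | $L$ | $dL$ |
| Accelerated gradient descent (Jin et al., 2018) | $\sqrt{L\gamma_0}$ | $d\sqrt{L\gamma_0}$ |
| RandomK, $\mu\le\frac12$ (one term of the bound of Avdiukhin and Yaroslavtsev, 2021) | $L^2/(\mu^2\gamma_0)$ | $dL^2/(\mu\gamma_0)$ |
| Theorem 3.2 | $\mu L+(\Lambda+\gamma_0)/\mu$ | $d(\mu^2L+\Lambda+\gamma_0)$ |
| Corollary 3.3, $\Lambda\le\gamma_0$ | $\sqrt{L\gamma_0}$ | $d\gamma_0$ |

Theorem 3.2 also gives an improvement with $\Lambda=L$ and no minibatches. Under Assumption C and for $d=\tilde\Omega(\varepsilon^{-2})$, take $\mu=\tilde\Theta(\varepsilon^2)$. The iteration count is $\tilde O(\varepsilon^{-4})$, as in Avdiukhin and Yaroslavtsev (2021). The communication falls from their $\tilde O(d\varepsilon^{-13/4})$ to $\tilde O(d\varepsilon^{-2})$.

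### 3.3 Lower Bound

**Theorem 3.4.** *Let $d\ge3$ and $\max\{\gamma_0,L/(d-2)\}\le\Lambda\le L$. There are a convex $f$ and a starting point satisfying Assumption A, with $|\nabla^2f|_{ii}\le\Lambda$ everywhere, such that the following holds. Use exact gradients, RandomK with any $k$, and any $r\le\varepsilon\sqrt d$.*

1. *If $\eta>\eta^*:=\min\big\{\frac{4-2\mu}{\mu L},\frac{2\mu}{(2-\mu)\Lambda}\big\}$, error feedback without resets is unstable: $\mathbb Ef(x_t)$ grows exponentially.*
2. *If $\eta\le\eta^*$, then with or without resets, with probability at least $0.9$, no convex combination of the first $\frac{\Delta}{120\varepsilon^2}\max\{\frac{\mu L}4,\frac\Lambda{2\mu}\}$ iterates is an $\varepsilon$-FOSP.*
3. *Without error feedback, every constant step size is either unstable or needs $\Omega(\Delta L/\varepsilon^2)$ iterations, in the same two senses.*

For $k=d$, resets do not affect the iterates, so the uncompressed algorithm either diverges or needs $\Omega(\Delta L/\varepsilon^2)$ iterations. Taking $\Lambda=\gamma_0$ gives an objective on which compression improves the exponent from $2$ to $7/4$.

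### 3.4 Proof Sketch

Without resets, taking expectations in steps 1 and 3 gives
$$\mathbb Ex_{t+1}=\mathbb Ex_t+\beta(\mathbb Ex_t-\mathbb Ex_{t-1})-h\,\mathbb E\nabla f(x_t).\tag{3}$$
This is the heavy-ball recursion with step size $h=\eta\mu$, which suggests that $\eta$ can be as large as $1/(\mu L)$. However, the random part of each step is about $\mu^{-1/2}$ times larger than its mean.

The usual analysis follows the corrected iterates $x_t-\eta e_t$ and needs $\eta L\lesssim\mu$. We follow instead the energy
$$E_t=f(x_t)+a\langle p_t,\,p_t-\nabla f(x_t)\rangle.$$
Our value of $a$ makes all terms involving the gradient cancel. A compressed step then removes energy of order $\eta\mu^2\|p_t\|^2$, while its randomness adds energy of order $\eta^2\mu\Lambda\|p_t\|^2$. So the condition $\eta L\lesssim\mu$ is replaced by $\eta\Lambda\lesssim\mu$. It follows that few epochs end early, and that a typical full epoch has a small gradient at its average (Appendix A).

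Near a saddle point we couple two runs. Their difference follows a heavy-ball recursion driven by compression noise, and this noise can exceed the mean trajectory in norm. We use an exponentially weighted mean-square norm, in which the response of each Hessian eigenspace can be computed. This shows that the noise is small along the escaping direction, which is all that escape requires (Appendix B). Frequency-domain bounds of this kind are classical in the control of systems with multiplicative noise (Willems and Blankenship, 1971).

## 4 Conclusion

When curvature along single coordinates is much smaller than $L$, compression with error feedback lowers both the communication and the number of iterations needed to reach an $\varepsilon$-SOSP. Our bound is minimized by sending a fraction of order $\sqrt{(\Lambda+\sqrt{\rho\varepsilon})/L}$ of the coordinates.

We have not shown that the term $\gamma_0/\mu$ is necessary when $\Lambda<\gamma_0$, or that resets and averaging are necessary. For $k<d$, our lower bound does not cover unstable step sizes that are kept under control by frequent resets.

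## A Convergence to $\varepsilon$-FOSP

In Appendices A and B, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c$. All lemmas concern one epoch, conditioned on its starting point.

Let $\psi_t=\zeta(x_t,\theta_t)+\xi_t$ and $\chi^2=\sigma^2+r^2$. In both Theorems 3.1 and 3.2,
$$hL\le c,\qquad \iota\eta(\Lambda+\gamma_0)\le c\mu,\qquad\mu\mathcal I\ge1,\qquad\eta\mathcal I\le\frac{33\iota}{\gamma_0},\qquad\mu\chi^2\le\frac{c^3\varepsilon^2}{\iota^4}.\tag{4}$$
Also $h/2\le a\le h\le\eta$.

Call an epoch *localized* if neither test involving $\mathcal R$ fires at any $t\le\mathcal I$. Otherwise the epoch *escapes*.

### A.1 Energy Descent Lemma

**Lemma A.1.** *Condition on the history up to and including step 2 of iteration $t$. On the event $t<\tau$,*
$$\mathbb EE_{t+1}\le E_t-\tfrac14\eta\mu^2\|p_t\|^2+a\chi^2.$$

*Proof.* Drop the index $t$. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$, $s=-\eta Pp$ and $e=(I-P)p$. Averaging over $\psi_{t+1}$ gives
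$$\mathbb EE_{t+1}\le\mathbb E\big[f(x+s)+a\|e\|^2+a\langle\nabla f(x+s),e\rangle\big]+a\chi^2.$$
Taylor's theorem gives
$$f(x+s)\le f(x)+\langle g,s\rangle+\tfrac12s^\top Hs+\tfrac\rho6\|s\|^3,\qquad\|\nabla f(x+s)-g-Hs\|\le\tfrac\rho2\|s\|^2.$$
Both $\|s\|$ and $a\|e\|$ are at most $\eta\|p\|\le\mathcal R$, and $\mathbb E\|s\|^2=\mu\eta^2\|p\|^2$. So the two remainders contribute at most $\rho\mathcal R\mu\eta^2\|p\|^2$ in total.

Let $D=\mathbb E[p^\top QHQp]$, so that $|D|\le\mu\Lambda\|p\|^2$. Since $s=-hp-\eta Qp$ and $e=\beta p-Qp$,
$$\mathbb E\|e\|^2=\beta\|p\|^2,\qquad\mathbb E\,s^\top Hs=h^2p^\top Hp+\eta^2D,\qquad\mathbb E\langle Hs,e\rangle=-h\beta\,p^\top Hp+\eta D.$$
In the resulting bound on $\mathbb EE_{t+1}-E_t$, the coefficient of $\langle g,p\rangle$ is $-h+a\beta+a=0$. The coefficient of $p^\top Hp$ is $h^2/2-ah\beta=ah\mu/2$. The coefficient of $D$ is $\eta^2/2+a\eta\le3\eta^2/2$. Therefore
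$$\mathbb EE_{t+1}-E_t\le-a\mu\Big(1-\frac{hL}2\Big)\|p\|^2+\mu\eta^2\Big(\frac32\Lambda+\rho\mathcal R\Big)\|p\|^2+a\chi^2.$$
The claim follows from $a\mu\ge\eta\mu^2/2$, $\rho\mathcal R\le\gamma_0$ and (4). ∎

### A.2 Improve or Localize

**Lemma A.2.** $f(x_0)-\mathbb Ef(x^+)\ge\frac1{16}\mathcal F\cdot\Pr[\text{escape}]-O(c)\mathcal F$.

*Proof.* We have $\mathbb EE_0\le f(x_0)+a\chi^2$. By smoothness and $aL\le1$,
$$f(x^+)\le E_\tau-a\Big(1-\frac{aL}2\Big)\|p_\tau\|^2\le E_\tau-\frac{\eta\mu}4\|p_\tau\|^2.$$
Put $S_1=\frac{\eta\mu^2}4\mathbb E\sum_{t<\tau}\|p_t\|^2$ and $S_2=\frac{\eta\mu}4\mathbb E\|p_\tau\|^2$. Summing Lemma A.1 up to the bounded stopping time $\tau$ gives
$$f(x_0)-\mathbb Ef(x^+)\ge S_1+S_2-(\mathcal I+1)a\chi^2.$$
By (4), $(\mathcal I+1)a\chi^2/\mathcal F\le2\mu\chi^2(\eta\mathcal I/\mathcal R)^2=O(c)$.

Next, $x_\tau-x_0=-\eta\sum_{t<\tau}(\mu p_t+Q_tp_t)$, and the terms $\mathbf 1_{t<\tau}Q_tp_t$ are martingale differences. Hence
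$$\mathbb E\|x_\tau-x_0\|^2\le2\eta^2(\mu^2\mathcal I+\mu)\,\mathbb E\sum_{t<\tau}\|p_t\|^2\le16\eta\mathcal IS_1.$$
Also $4\eta^2\mathbb E\|p_\tau\|^2=16\eta S_2/\mu\le16\eta\mathcal IS_2$. An escape requires $\|x_\tau-x_0\|>\mathcal R$ or $2\eta\|p_\tau\|>\mathcal R$. By Markov's inequality, its probability is at most $16(S_1+S_2)/\mathcal F$. ∎

Summing the lemma over the epochs and using $N\ge\Delta/(c\mathcal F)$ gives
$$\mathbb E[\text{number of escaping epochs}]\le16\Delta/\mathcal F+O(c)N=O(c)N.\tag{5}$$

### A.3 Convergence to $\varepsilon$-FOSP

**Lemma A.3.** *The probability that an epoch is localized and has $\|\nabla f(\bar x)\|>\varepsilon$ is $O(c)$.*

*Proof.* In a localized epoch, the updates telescope to
$$\sum_{t=0}^{\mathcal I}(\nabla f(x_t)+\psi_t)=p_{\mathcal I}+\frac{x_0-x_{\mathcal I}}\eta.$$
The right side has norm at most $2\mathcal R/\eta\le c\varepsilon\mathcal I$.

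Expand each $\nabla f(x_t)$ around $\bar x$. The linear terms sum to zero, so the average of these gradients is within $2\rho\mathcal R^2\le2c^2\varepsilon$ of $\nabla f(\bar x)$.

The event in the lemma therefore implies $\|\sum_{t\le\tau}\psi_t\|>(\mathcal I+1)\varepsilon/2$. This stopped martingale has second moment at most $(\mathcal I+1)\chi^2$. So the probability is at most $4\chi^2/(\mathcal I\varepsilon^2)\le4\mu\chi^2/\varepsilon^2\le4c^3$. ∎

*Proof of Theorem 3.1.* By (5) and Lemma A.3, a uniformly random epoch is localized and has $\|\nabla f(\bar x)\|\le\varepsilon$ with probability $1-O(c)$. The bound on $T$ follows from (1). ∎

## B Convergence to $\varepsilon$-SOSP

### B.1 Proof Outline

It remains to show that an epoch starting near a saddle point is likely to escape.

**Lemma B.1 (Non-localization).** *Under the conditions of Theorem 3.2, if $\lambda_{\min}(\nabla^2f(x_0))\le-\gamma_0/2$, then the epoch escapes with probability at least $1/3$.*

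Fix such an $x_0$. Let $H=\nabla^2f(x_0)$, let $-\gamma$ be its smallest eigenvalue, and let $v$ be a corresponding unit eigenvector. We write the difference of two runs as the output of a linear system, bound the gains of this system, and deduce that the difference along $v$ is close to a growing Gaussian sequence.

### B.2 Coupling Sequences

Run a second copy of the epoch from $x_0$, marked by primes. It shares all randomness with the first, except that $\xi_t'=\xi_t-2\langle v,\xi_t\rangle v$. The two runs have the same distribution. Let $\tau^*=\min(\tau,\tau')$.

Let $J_t$ be the event that $t\le\tau^*$ and both $x_t$ and $x_t'$ lie within $\mathcal R$ of $x_0$. This event is determined before $\theta_t$ is drawn, and it holds whenever $t<\tau^*$. Drawing $\xi_t$ for all $t\ge0$, define
$$\begin{aligned}
b_t&=2\eta\langle v,\xi_t\rangle,&\delta_t&=\mathbf 1_{J_t}\big(\nabla f(x_t)-\nabla f(x_t')-H(x_t-x_t')\big),\\
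n_t&=\mathbf 1_{t<\tau^*}\,\eta Q_t(p_t-p_t'),\qquad&\hat\zeta_t&=\mathbf 1_{J_t}\big(\zeta(x_t,\theta_t)-\zeta(x_t',\theta_t)\big).
\end{aligned}$$
Each of $b$, $n$ and $\hat\zeta$ is a martingale difference sequence. Put $\phi_t=b_tv+\eta\delta_t+\eta\hat\zeta_t$. Define $X_0=0$, $U_0=\phi_0$, and for all $t\ge0$
$$X_{t+1}=X_t-\mu U_t-n_t,\qquad U_{t+1}=\beta U_t-n_t+\eta HX_{t+1}+\phi_{t+1}.\tag{6}$$
By induction, $X_t=x_t-x_t'$ for $t\le\tau^*$, and $U_t=\eta(p_t-p_t')$ for $t<\tau^*$. Consequently,
$$\begin{aligned}
\mathbb E\|n_t\|^2&\le\mu\beta\,\mathbb E\|U_t\|^2,\qquad&\mathbb E\,n_t^\top|H|n_t&\le\mu\Lambda\,\mathbb E\|U_t\|^2,\\
\|\delta_t\|&\le\rho\mathcal R\|X_t\|,&\eta^2\mathbb E\|\hat\zeta_t\|^2&\le\eta^2\ell^2\,\mathbb E\|X_t\|^2+c\,\mathbb Eb_t^2.
\end{aligned}\tag{7}$$
Without Assumption C, the last bound follows from $4\eta^2\sigma^2\le4c\eta^2r^2/d=c\,\mathbb Eb_t^2$.

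### B.3 Difference Between Coupling Sequences

Identify a sequence $(y_t)$ with the formal series $\sum_ty_tz^{-t}$. Let
$$w_\lambda(z)=\frac{(z-1)(z-\beta)}z+h\lambda,$$
and let $w=w_H(z)$ be the corresponding matrix function. Then (6) reads $(z-1)X=-\mu U-n$ and $(z-\beta)U=-n+z\eta HX+z\phi$. Solving gives
$$X=-\mu w^{-1}\phi-\frac{z-1}z\,w^{-1}n,\qquad U=(z-1)w^{-1}\phi-\frac n{z-\beta}-\frac{z-1}{z-\beta}\,\eta Hw^{-1}n.\tag{8}$$

**The growth rate.** The quadratic $zw_{-\gamma}(z)$ has roots $z_1=1+\kappa>1$ and $z_2=\beta/z_1$, where $\kappa(\kappa+\mu)=h\gamma(1+\kappa)$. We have
$$\eta\gamma_0/4\le\kappa\le1/2.\tag{9}$$
The upper bound holds because $h\gamma\le c$. If the lower bound failed, then $\kappa<\mu$ by (4), and so $\kappa(\kappa+\mu)<h\gamma_0/2\le h\gamma$, a contradiction.

We discount at a rate $q$ slightly above $z_1$. Define
$$q=z_1+\frac\kappa\iota,\qquad A=q+\frac\beta q,\qquad B=q-\frac\beta q,\qquad h\omega=w_{-\gamma}(q)=\frac\kappa\iota\cdot\frac{q-z_2}q.$$
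Then $q\le1+2\kappa\le2$, $q\le A\le3$, and
$$\max\{\mu,q-1\}\le B\le2,\qquad\frac{(q-1)B}{8\iota}\le h\omega\le B^2,\qquad\frac\gamma\iota\le\omega\le\frac{3\gamma}\iota.\tag{10}$$
The first two pairs follow from $q-\beta\le q-z_2\le B\le2(q-\beta)$. For the last pair, note that $h\gamma=-w_{-\gamma}(1)=\kappa(1-z_2)$. Since $1-1/q\le2\kappa/z_1\le2(1-z_2)$, we have $1-z_2\le1-z_2/q\le3(1-z_2)$.

Write $\operatorname{av}$ for the average over the circle $|z|=q$.

**Lemma B.2 (Gains).** *For $\lambda\in[-\gamma,L]$, the function $1/w_\lambda$ is analytic on $|z|\ge q$. Moreover,*
$$\frac12\le Bh(\lambda+\gamma+\omega)\operatorname{av}\frac1{|w_\lambda|^2}\le1,\qquad\operatorname{av}\frac{|z-1|^2}{|w_\lambda|^2}\lesssim\frac\iota B,$$
*and at every point of the circle,*
$$\frac1{|w_\lambda|}\le\frac3{h\omega},\qquad\frac{|z-1|}{|w_\lambda|}\lesssim\frac\iota B.$$

*Proof.* Let $s=1+\beta-h\lambda$. Then $1/2\le s\le z_1+z_2$ and $A-s=h(\lambda+\gamma+\omega)$. The roots of $zw_\lambda=z^2-sz+\beta$ either have modulus $\sqrt\beta$ or lie in $[0,z_1]$. This proves analyticity. For $z=qe^{i\vartheta}$,
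$$w_\lambda=A\cos\vartheta-s+iB\sin\vartheta,\qquad|z-1|^2=(q-1)^2+2q(1-\cos\vartheta).$$

Put $I_j=\operatorname{av}(\cos^j\vartheta/|w_\lambda|^2)$. At infinity $1/w_\lambda=z^{-1}+O(z^{-2})$, so the averages of $1/w_\lambda$, $z/w_\lambda$ and $1/(zw_\lambda)$ are $0$, $1$ and $0$. Their real parts give
$$AI_1=sI_0,\qquad AI_2-sI_1=B(I_0-I_2)=\frac1{2q}.$$
Using $A+B=2q$, we obtain
$$I_0=\frac A{B(A^2-s^2)},\qquad I_0-I_1=\frac1{B(A+s)}.$$
The first claim follows from $0\le s\le A$. By (10), the second average is at most $(q-1)^2/(Bh\omega)+2/B\le10\iota/B$.

For the pointwise bounds, first let $\cos\vartheta<0$. Then $|w_\lambda|\ge s\ge1/2\ge h\omega$, and both bounds hold.

Now let $\cos\vartheta\ge0$, so that $\sin^2\vartheta\ge1-\cos\vartheta$. If $A(1-\cos\vartheta)\le h\omega/2$, then $\operatorname{Re}w_\lambda\ge h\omega/2$. Otherwise $|\operatorname{Im}w_\lambda|\ge B\sqrt{h\omega/6}\ge h\omega/3$. Finally, $|z-1|\le q-1+2|\sin\vartheta|$, so
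$$\frac{|z-1|}{|w_\lambda|}\le\frac{3(q-1)}{h\omega}+\frac2B\le\frac{26\iota}B.\qquad∎$$

### B.4 Bounding Accumulated Compression Error

For a random sequence $y$, define $\|y\|_q^2=\sum_{t\ge0}q^{-2t}\,\mathbb E\|y_t\|^2$. Let $K(z)=\sum_{j\ge0}K_jz^{-j}$ be analytic on $|z|\ge q$. Parseval's identity gives
$$\|Ky\|_q\le\max_{|z|=q}\|K(z)\|\cdot\|y\|_q.\tag{11}$$
If $y$ is a martingale difference sequence, the cross terms vanish, and
$$\|Ky\|_q^2=\sum_tq^{-2t}\,\mathbb E\big[y_t^\top\operatorname{av}(K^*K)\,y_t\big].\tag{12}$$
We apply (11) to $\delta$, and (12) to $b$, $n$ and $\hat\zeta$. The sequences $\delta,n,\hat\zeta$ are square integrable and vanish after time $\mathcal I$, and $\|b\|_q<\infty$. So $\|X\|_q$ and $\|U\|_q$ are finite by (8).

Let $G=-\mu b/w_{-\gamma}$ be the scalar response to the artificial noise. By Lemma B.2,
$$\|G\|_q^2\ge\frac{\mu}{2B\eta\omega}\|b\|_q^2.\tag{13}$$

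**Lemma B.3.** $\|\langle v,X\rangle-G\|_q^2\lesssim c\,\|G\|_q^2$.

*Proof.* Put
$$\Gamma=\frac{\iota\eta\gamma}\mu,\qquad Y=\frac{\gamma_0}\gamma\|X\|_q^2,\qquad Z=\frac{\iota\mu}B\|U\|_q^2.$$
The number $\Gamma$ may be large, but $\Gamma(\Lambda+\gamma_0)/\gamma\le c$ by (4). By (8), $X=Gv+X^{(1)}+X^{(2)}$, where
$$X^{(1)}=-hw^{-1}(\delta+\hat\zeta),\qquad X^{(2)}=-\frac{z-1}z\,w^{-1}n.$$

**Bounding $X^{(1)}$.** By (1) and (10), both $\rho\mathcal R/\omega$ and $\eta\ell^2/\omega$ are at most $c\gamma_0/\gamma\le2c$. Using Lemma B.2, (7), (13) and $\mu\le B$,
$$\|X^{(1)}\|_q^2\lesssim\frac{\rho^2\mathcal R^2}{\omega^2}\|X\|_q^2+\frac\mu{B\eta\omega}\big(\eta^2\ell^2\|X\|_q^2+c\|b\|_q^2\big)\lesssim cY+c\|G\|_q^2.\tag{14}$$

**Bounding $U$.** We have $\operatorname{av}|z-\beta|^{-2}=1/(q^2-\beta^2)\le1/(\mu(1+\beta))$. By (7), the second term of $U$ in (8) therefore has squared norm at most $\frac{\beta}{1+\beta}\|U\|_q^2\le\frac12\|U\|_q^2$.

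For the third term, note that $|z-1|\le2|z-\beta|$ on the circle. Also $|\lambda|\le\iota(\lambda+\gamma+\omega)$ for $\lambda\ge-\gamma$. So the matrix in (12) satisfies
$$\operatorname{av}(K^*K)\preceq\frac{4\eta^2}{Bh}H^2\big(H+(\gamma+\omega)I\big)^{-1}\preceq\frac{4\iota\eta}{B\mu}|H|.$$
By (7), the third term has squared norm at most $(4\iota\eta\Lambda/B)\|U\|_q^2\le4c\|U\|_q^2$.

Since $1/\sqrt2+2\sqrt c\le0.9$, the triangle inequality lets us absorb both terms into the left side. Lemma B.2 applied to the first term then gives
$$\|U\|_q^2\lesssim\frac\iota B\|b\|_q^2+\Big(\frac{\iota\eta^2\ell^2}B+\frac{\iota^2\eta^2\rho^2\mathcal R^2}{B^2}\Big)\|X\|_q^2.$$
Multiply by $\iota\mu/B$. Using (13) and $B\ge\mu$, and then (1) and (10),
$$Z\lesssim\frac{\iota^2\eta\omega}\mu\|G\|_q^2+\Big(\frac{\iota^2\eta^2\ell^2}\mu+\frac{\iota^3\eta^2\rho^2\mathcal R^2}{\mu^2}\Big)\|X\|_q^2\lesssim\Gamma\big(\|G\|_q^2+cY\big).\tag{15}$$

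**Bounding $X^{(2)}$.** Since $\gamma vv^\top\preceq|H|$, (7) gives $\mathbb E\langle v,n_t\rangle^2\le(\mu\Lambda/\gamma)\,\mathbb E\|U_t\|^2$. As $v$ is an eigenvector of $w$, Lemma B.2 yields
$$\|X^{(2)}\|_q^2\lesssim Z,\qquad\|\langle v,X^{(2)}\rangle\|_q^2\lesssim\frac\Lambda\gamma Z.\tag{16}$$

**Combining the bounds.** From (14)–(16), $\|X\|_q^2\lesssim(1+\Gamma)(\|G\|_q^2+cY)$. Since $(1+\Gamma)\gamma_0/\gamma\le3$, this gives $Y\lesssim\|G\|_q^2+cY$. For small $c$ we conclude that $Y\lesssim\|G\|_q^2$, and hence $Z\lesssim\Gamma\|G\|_q^2$. Finally,
$$\|\langle v,X\rangle-G\|_q^2\lesssim cY+c\|G\|_q^2+\frac{\Lambda\Gamma}\gamma\|G\|_q^2\lesssim c\|G\|_q^2.\qquad∎$$

### B.5 Escaping From a Saddle Point

*Proof of Lemma B.1.* Expanding $1/w_{-\gamma}$ gives
$$G_t=-\mu\sum_{j=1}^tg_jb_{t-j},\qquad g_j=\frac{z_1^j-z_2^j}{z_1-z_2}\ge z_1^{j-1}.$$
Thus $G_t$ is a centered Gaussian with variance $V_t=\frac{4h^2r^2}d\sum_{j=1}^tg_j^2$.

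We have $g_j\le z_1^j/(z_1-z_2)$, and $g_j$ is at least half of this bound once $z_1^j\ge2$. Summing geometric series gives
$$\tfrac14C_0(z_1^{2t}-4)\le V_t\le C_0z_1^{2t},\qquad C_0=\frac{4h^2r^2}{d(z_1-z_2)^2(1-z_1^{-2})}.$$

Let $\nu=\ln(q/z_1)\in[\frac\kappa{3\iota},\frac\kappa\iota]$ and $t_0=\lceil1/\nu\rceil$. Then $1\le\nu t_0\le2$, and $2t_0\le8\iota/\kappa\le\mathcal I$ by (9). For $t\ge t_0$ we have $z_1^t\ge e^{\iota/2}$. Since $\iota\ge3$, it follows that $V_t\ge C_0z_1^{2t}/8$. Hence
$$\sum_{t_0\le t<2t_0}q^{-2t}V_t\ge\frac{e^{-4}(1-e^{-2})}8\cdot\frac{C_0}{1-e^{-2\nu}}\gtrsim\|G\|_q^2.$$
Comparing with Lemma B.3, there is a deterministic $t\in[t_0,2t_0)$ such that
$$\mathbb E(\langle v,X_t\rangle-G_t)^2\lesssim cV_t.$$

At this time, $|G_t|\ge\sqrt{V_t}/5$ with probability at least $0.84$. Also $|\langle v,X_t\rangle-G_t|\le\sqrt{V_t}/10$ with probability $1-O(c)$. So with probability at least $2/3$,
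$$\|X_t\|\ge\frac{\sqrt{V_t}}{10}\ge\frac{2hr\,z_1^{t-1}}{10\sqrt d}\ge\frac{hr\,e^{\iota/2}}{10\sqrt d}>2\mathcal R,$$
where the last step uses (2).

If both runs are localized, then $\|X_t\|=\|x_t-x_t'\|\le2\mathcal R$. Thus at least one run escapes with probability at least $2/3$. The runs have the same distribution, so each escapes with probability at least $1/3$. ∎

*Proof of Theorem 3.2.* By Lemma B.1, the expected number of epochs starting with $\lambda_{\min}(\nabla^2f(x_0))\le-\gamma_0/2$ is at most three times the expected number of escaping epochs. By (5), this is $O(c)N$.

Combine this with (5) and Lemma A.3. With probability $1-O(c)$, the returned epoch is localized, has $\|\nabla f(\bar x)\|\le\varepsilon$, and starts with $\lambda_{\min}(\nabla^2f(x_0))>-\gamma_0/2$. In that case $\|\bar x-x_0\|\le\mathcal R$, so
$$\lambda_{\min}(\nabla^2f(\bar x))\ge-\gamma_0/2-\rho\mathcal R\ge-\gamma_0.$$
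The bound on $T$ follows from (1). ∎

## C Lower Bound

*Proof of Theorem 3.4.* Write $x^{(i)}$ for the $i$-th coordinate, and let $u=(0,0,1,\dots,1)/\sqrt{d-2}$. Define
$$f(x)=\varphi(x^{(1)})+\frac\Lambda2\big(x^{(2)}\big)^2+\frac L2\langle u,x\rangle^2.$$
Here $\varphi'=-2\varepsilon$ on $(-\infty,\Delta/(4\varepsilon)]$. On the next three intervals of length $\sqrt{\varepsilon/\rho}$, the function $\varphi''$ rises linearly to $\gamma_0$, stays constant, and falls linearly to $0$. Its integral is $2\varepsilon$, so $\varphi$ can be continued as a constant. Thus
$$\varphi(0)-\inf\varphi\le\Delta/2+6\sqrt{\varepsilon^3/\rho}\le3\Delta/4.$$
Start with $x^{(1)}=0$ and with each quadratic term equal to $\Delta/8$. Assumption A holds, and the Hessian is positive semidefinite with diagonal at most $\Lambda$.

**Part 1.** Suppose first that $hL>4-2\mu$. By (3), $y_t=\mathbb E\langle u,x_t\rangle$ satisfies
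$$y_{t+1}=(1+\beta-hL)y_t-\beta y_{t-1},\qquad y_1=(1-hL)y_0,\qquad y_0\ne0.$$
The characteristic polynomial equals $4-2\mu-hL<0$ at $-1$. So one root is below $-1$, and the other lies in $(-1,0]$. Since $y_1/y_0<-1$, the first root appears with a nonzero coefficient. Therefore $\mathbb Ef(x_t)\ge\inf\varphi+Ly_t^2/2$ grows exponentially.

Suppose next that $\eta\Lambda>2\mu/(2-\mu)$. Given the projections, the mean of $x_t^{(2)}$ is its value for $r=0$. By Jensen's inequality we may therefore take $r=0$.

The second coordinate is first selected in the $j$-th iteration with probability $\mu\beta^{j-1}$. It is then multiplied by $1-\eta\Lambda j$, and its stored error returns to zero. So $M_t=\mathbb E\big(x_t^{(2)}/x_0^{(2)}\big)^2$ satisfies
$$M_t=\beta^t+\sum_{j=1}^t\pi_jM_{t-j},\qquad\pi_j=\mu\beta^{j-1}(1-\eta\Lambda j)^2.$$
The total weight is
$$\sum_{j\ge1}\pi_j=1-\frac{2\eta\Lambda}\mu+\frac{(2-\mu)\eta^2\Lambda^2}{\mu^2}>1.$$
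Choose $J$ and $s>1$ with $\sum_{j\le J}\pi_js^{-j}\ge1$, taking $J=1$ if $\mu=1$. The values $M_0,\dots,M_{J-1}$ are positive. By induction, $M_t\ge C_1s^t$ for some $C_1>0$.

**Part 2.** Until the first coordinate exceeds $\Delta/(4\varepsilon)$, every perturbed gradient has first coordinate $-2\varepsilon+\xi_t^{(1)}$. Each such term is applied at most once, with step size $\eta$ or $a\le\eta$. Passing $\Delta/(4\varepsilon)$ within $T$ iterations therefore requires
$$\eta\sum_{t<T}\big(2\varepsilon+|\xi_t^{(1)}|\big)>\frac\Delta{4\varepsilon}.$$
The left side has mean at most $3\varepsilon\eta T$. For $T\le\Delta/(120\eta\varepsilon^2)$, this event has probability at most $0.1$. Outside it, every convex combination of the iterates has $\varphi'=-2\varepsilon$. The claim follows from $1/\eta^*\ge\max\{\mu L/4,\Lambda/(2\mu)\}$.

**Part 3.** The iteration is now $x_{t+1}=x_t-\eta P_t(\nabla f(x_t)+\xi_t)$. Here $\mathbb E\langle u,x_t\rangle=(1-\eta\mu L)^t\langle u,x_0\rangle$, so the iteration is unstable if $\eta\mu>2/L$. Otherwise, repeat the argument of Part 2. Each term is now applied with probability $\mu$, independently of its value, so the mean of the sum is at most $3\varepsilon\eta\mu T\le6\varepsilon T/L$. With probability at least $0.9$, no convex combination of the first $\Delta L/(240\varepsilon^2)$ iterates is an $\varepsilon$-FOSP. ∎
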